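# Zero-Error Mixing of Projected Langevin Monte Carlo in log log d Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known dimension-free mixing bounds for projected Langevin Monte Carlo (P-LMC) allow rare events whose probabilities are wrong by a large factor. We ask how many iterations are needed before every event has its stationary probability up to a factor $\gamma>1$. For a fixed diameter, step size, smoothness constant and gradient bound, the worst-case answer in dimension $d$ is $\log_2\log d+O(1)$. More generally, the $\mathsf E_\gamma$-mixing time at error $\varepsilon\ge0$ is $\log_2\log\min\{d,\log(1/\varepsilon)\}+O(1)$, whereas earlier bounds grow like $\log(1/\varepsilon)$. The upper bound does not require a convex potential, and the lower bound holds even for the zero potential. We also reduce the dependence of the Rényi mixing time on its order $\alpha$ from linear to an optimal additive $\log_2\log\alpha$, and we characterize the $f$-divergences in which P-LMC mixes uniformly in the dimension.**

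## I. Introduction

A standard way to sample from a density $\pi\propto e^{-u}$ is to simulate the Langevin dynamics $\mathrm dX_t=-\nabla u(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$ in discrete time. If the samples must lie in a convex set and $u$ is a finite sum, one projects after each step and estimates the gradient on a batch [4], [5].

**Definition 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi_{\mathcal K}$. Given potentials $u_1,\dots,u_n$ and a step size $\eta>0$, P-LMC is the chain on $\mathcal K$ given by*
$$X_{k+1}=\Pi_{\mathcal K}\big[\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big],\qquad \psi_B(x):=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x).$$
*The nonempty batches $B_k\subset\{1,\dots,n\}$ are i.i.d. and independent of the i.i.d. noises $Z_k\sim\mathcal N(0,\mathbb I_d)$.*

Let $\mu_k$ be the law of $X_k$ and $\pi^\eta$ the stationary law. Daeijavad and Asoodeh [1] studied this chain in the divergence $\mathsf E_\gamma(\mu\|\nu):=\sup_A[\mu(A)-\gamma\nu(A)]$, where $\gamma\ge1$. For $M$-smooth potentials on a set of diameter $D$, they proved
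$$\max\{\mathsf E_\gamma(\mu_k\|\pi^\eta),\mathsf E_\gamma(\pi^\eta\|\mu_k)\}\le\theta_\gamma(r)^k,\qquad r=\frac{D(1+\eta M)}{\sqrt{2\eta}},\tag{1}$$
with $\theta_\gamma(r)<1$ defined below. The right side does not involve $d$, but it is never zero. The left side is zero exactly when
$$\gamma^{-1}\pi^\eta(A)\le\mu_k(A)\le\gamma\,\pi^\eta(A)\quad\text{for every event }A.\tag{2}$$
This is the type of guarantee that pure differential privacy requires of a sampler [7]. Finite-state chains can reach zero $\mathsf E_\gamma$-divergence in finite time [6], and [1] leaves the continuous-state case open. We ask a quantitative question: *does P-LMC reach (2) in a number of iterations that, like (1), is independent of the dimension?*

### A. Contribution

P-LMC always reaches (2) for $\gamma>1$, but the worst-case time depends on the dimension and equals $\log_2\log d+O(1)$. The largest log-likelihood ratio between $\mu_k$ and $\pi^\eta$ has worst-case order $d^{1/2},d^{1/4},d^{1/8},\dots$ for $k=1,2,3,\dots$. Our results are the following.

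1. We prove matching upper and lower bounds on the $\mathsf E_\gamma$-divergence after $k$ iterations (Theorems 1 and 2). For every $\gamma>1$, the optimal dimension-free decay is triply exponential in $k$ (Corollary 1).
2. We determine the worst-case Rényi divergence and Rényi mixing time as functions of the order and the dimension (Theorem 3).
3. We give a necessary and sufficient condition on $f$ for dimension-free convergence in $f$-divergence (Theorem 4).
4. We show that the $\log\log$ term is additive and is not multiplied by the total variation (TV) mixing time. For convex potentials, the resulting bound is also tight in $D$ and $\eta$ (Theorem 5).

### B. Related Works

Altschuler and Talwar [4] showed that the TV mixing time for convex potentials is $\Theta(D^2/\eta)$. They used privacy amplification by iteration [8], which was later extended to expansive updates [9] and to tradeoff functions [10].

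The closest works are [1] and its sequels [2], [3]. The most recent, [3], determines the worst-case non-convex TV mixing time up to a logarithmic factor, for fixed $\eta M$. Its $\mathsf E_\gamma$ bounds remain proportional to $\log(1/\varepsilon)$. Remark 2 of [2] suggests that a nonlinear contraction argument might improve on (1), and our upper bound is an argument of this kind. Table I compares the results.

**TABLE I.** Dependence of mixing times on the error $\varepsilon$, the Rényi order $\alpha$ and the dimension $d$, with the other parameters fixed and $\gamma>1$.

| Ref | Convexity needed | $\mathsf E_\gamma$, error $\varepsilon$ | $\mathsf E_\gamma$, error $0$ | Rényi, fixed error |
|---|---|---|---|---|
| [4] | Yes | $O(\log\frac1\varepsilon)$ | no bound | $O(\alpha)$ |
| [1], [2] | No | $O(\log\frac1\varepsilon)$ | no bound | $O(\alpha)$ |
| [3] | No | $O(\log\frac1\varepsilon)$ | no bound | $O(\alpha^2)$ |
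| This paper (tight up to $+O(1)$) | No | $\log_2\log\min\{d,\log\frac1\varepsilon\}$ | $\log_2\log d$ | $\log_2\log\min\{d,\alpha\}$ |

Several of our tools have precedents. Tracking the ratio $\sup h/\inf h$ under a positive operator goes back to Birkhoff [11]; see also [12]. The Hölder step in Proposition 2 is Wang's Harnack inequality [13], known in privacy as probability preservation [14]. Its duality with Rényi bounds is developed in [15]. Post-processing Gaussian noise is known to give pure privacy for noisy maxima of bounded queries [16], and projection onto boxes is studied in [17]. Decomposing space into normal rays, as in Proposition 3, is classical in convex geometry [18, Ch. 4].

### C. Notation and Definitions

We fix $D,\eta>0$ and $M\ge0$, and consider two settings.

- In the *smooth setting*, each $\nabla u_i$ is $M$-Lipschitz, and $c:=1+\eta M$.
- In the *convex setting*, each $u_i$ is also convex, $\eta M\le2$, and $c:=1$.

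In both, every $\psi_B$ is $c$-Lipschitz [1], [4]. Results apply to both unless stated otherwise. Put
$$\rho:=\frac D{\sqrt{2\eta}},\qquad r:=c\rho,\qquad\Lambda:=r^2-\rho^2 .$$
An *instance with parameters $(d,G)$* is a chain as in Definition 1 with $\mathsf{dia}(\mathcal K)\le D$ and $\min_{x\in\mathcal K}\|\nabla u_i(x)\|\le G$ for all $i$. Every chain satisfies the last condition for some finite $G$. We write
$$\bar d:=d+\eta G^2,\qquad \bar d_\varepsilon:=\min\{\bar d,\log(1/\varepsilon)\},\qquad \bar d_0:=\bar d,$$
$$N_k(t):=r^2\,(t/r^2)^{2^k},\qquad \ell(z):=\log_2\log(e+z/r^2).$$

The transition kernel is $\mathsf P$. We write $\mathsf Ph(x)=\int h\,\mathrm d\mathsf P(x)$ and $\mu h=\int h\,\mathrm d\mu$. The standard Gaussian density is $\phi$, its one-dimensional upper tail is $Q$, and
$$\theta_\gamma(r):=Q\Big(\frac{\log\gamma}r-\frac r2\Big)-\gamma Q\Big(\frac{\log\gamma}r+\frac r2\Big).$$
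The Rényi divergence is $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(\mathrm d\mu/\mathrm d\nu)^\alpha\mathrm d\nu$, with $D_\infty(\mu\|\nu)=\log\operatorname{ess\,sup}\mathrm d\mu/\mathrm d\nu$. For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(\mu\|\nu)=\int f(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\nu$. All of these satisfy the data processing inequality (DPI).

As in [3], for a divergence $\mathsf D$, the mixing time $T_{mix,\mathsf D}(\varepsilon)$ is the least $k$ such that $\mathsf D(\mu_k\|\pi^\eta)$ and $\mathsf D(\pi^\eta\|\mu_k)$ are at most $\varepsilon$ for every $\mu_0$. Its supremum over instances with parameters $(d,G)$ is $T^*_{mix,\mathsf D}(\varepsilon)$. Complete proofs are in the appendices.

## II. Zero-Error $\mathsf E_\gamma$-Mixing Time

We start from two known estimates.

**Proposition 1** ([1], [9]). *For $x,x'\in\mathcal K$, $\gamma\ge1$, $\alpha\in(1,\infty)$ and $m\ge1$,*
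$$\mathsf E_\gamma(\mathsf P(x)\|\mathsf P(x'))\le\theta_\gamma(r),\qquad D_\alpha(\mathsf P^m(x)\|\mathsf P^m(x'))\le\frac\alpha2\Big(\Lambda+\frac{\rho^2}m\Big).$$

For $m=1$, both bounds follow from the formulas for two Gaussians and the DPI. For general $m$ and a fixed batch sequence, [9] with the modulus of continuity $\delta\mapsto c\delta$ gives the bound $\frac\alpha2\rho^2/\sum_{j=1}^mc^{-2j}$, and $1/\sum_{j=1}^mc^{-2j}\le c^2-1+1/m$. Averaging over batches preserves the bounds, because $\mathsf E_\gamma$ and $e^{(\alpha-1)D_\alpha}$ are jointly convex. We need $m>1$ only in Section IV. Since $\theta_1(r)<1$, the law $\pi^\eta$ exists and is unique.

For a measurable function $h$ with $0<\inf h\le\sup h<\infty$, let $\omega(h):=\log(\sup h/\inf h)$. The next proposition says that, up to scaling, each iteration takes the square root of $\omega$.

**Proposition 2.** *Let $v>0$, and let $\mathsf R$ be a Markov kernel with $D_\alpha(\mathsf R(x)\|\mathsf R(x'))\le\alpha v/2$ for all $x,x'$ and all $\alpha\in(1,\infty)$. Then $\omega(\mathsf Rh)\le\sqrt{2v\,\omega(h)}$.*

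Two Gaussians with different means have an unbounded likelihood ratio. Projection makes it bounded, whatever the shape of $\mathcal K$.

**Proposition 3.** *Let $Z\sim\mathcal N(0,\mathbb I_d)$, and let $w,w'$ be within distance $R$ of every point of a compact convex set $\mathcal K$. Then the laws of the projections satisfy*
$$D_\infty\big(\Pi_{\mathcal K}(w+Z)\,\big\|\,\Pi_{\mathcal K}(w'+Z)\big)\le\|w-w'\|(\sqrt d+R).$$
*Consequently, P-LMC satisfies $D_\infty(\mathsf P(x)\|\mathsf P(x'))\le2r^2+2r\sqrt{\bar d}$ for all $x,x'\in\mathcal K$.*

These propositions yield the upper bound.

**Theorem 1.** *Let $\gamma>1$ and $k\ge1$, and define $\gamma_k$ by $\log\gamma_k=2r^2\big(\frac{\log\gamma}{2r^2}\big)^{2^{k-1}}$. For every instance and every $\mu_0$,*
$$\max\{\mathsf E_\gamma(\mu_k\|\pi^\eta),\mathsf E_\gamma(\pi^\eta\|\mu_k)\}\le\frac{\gamma-1}{\gamma_k-1}\,\theta_{\gamma_k}(r).\tag{3}$$
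*If $\log\gamma\ge4r^2$ and $N:=N_k(\frac14\log\gamma)$, then the left side is at most $e^{-N}$, and it is zero when $N\ge\bar d$.*

*Proof sketch:* Fix an event $A$. Add to $\mathsf P1_A$ a constant just large enough to bring $\omega$ down to $\log\gamma_k$. Proposition 1 bounds this constant, and Proposition 3 shows that none is needed when $\gamma_k$ is large. By Proposition 2, the remaining $k-1$ iterations reduce $\omega$ to $\log\gamma$. They leave the added constant unchanged, and it accounts for the right side of (3). ∎

Both the exponent $N$ and the point at which the divergence vanishes are sharp, up to the constant multiplying $\log\gamma$.

**Theorem 2.** *Let $d\ge2$, $k\ge1$ and $\log\gamma\ge\max\{1,r^2\}$. Suppose that $N:=N_k(2^{20}\log\gamma)\le\bar d$. There are an instance with parameters $(d,G)$, points $x^+,x^-\in\mathcal K$ and an event $A$ such that*
$$\mathsf P^k(x^+,A)\ge\gamma^2\pi^\eta(A),\qquad\pi^\eta(A)\ge\gamma^2\,\mathsf P^k(x^-,A),\qquad\mathsf P^k(x^-,A)\ge e^{-N}.\tag{4}$$
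*In particular, $\mathsf E_\gamma(\mathsf P^k(x^+)\|\pi^\eta)$ and $\mathsf E_\gamma(\pi^\eta\|\mathsf P^k(x^-))$ both exceed $e^{-N}$. In the convex setting with $G=0$, the potential is identically zero.*

*Proof sketch:* Take a thin body of revolution made of $k+1$ conical pieces, each much steeper than the previous one, and let $A$ be its tip. The noise orthogonal to the axis has length about $\sqrt d$, so projection pushes the iterate toward the wide end. Landing on piece $i$ requires an axial noise of some size $t_i$. This has probability $e^{-\Theta(t_i^2)}$, and its logarithm changes at rate about $t_i$ with the starting position.

We choose $t_{i+1}$ to be roughly $t_i^2$. The most likely way to reach piece $i+1$ is then to visit piece $i$ one iteration earlier. Following this backward from the tip shows that the starting point still matters $k$ iterations later. ∎

Together, the two theorems determine the mixing time for every $\gamma>1$.

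**Corollary 1.** *For $\gamma>1$, $d\ge2$, $G\ge0$ and $0\le\varepsilon\le1/4$,*
$$T^*_{mix,\mathsf E_\gamma}(\varepsilon)=\log_2\log\Big(e+\min\Big\{d+\eta G^2,\ \log\frac1\varepsilon\Big\}\Big)+O(1),$$
*where the $O(1)$ term is bounded in terms of $\gamma$ and $r$ alone.*

The upper bound also holds for $d=1$. Thus $T_{mix,\mathsf E_\gamma}(0)<\infty$ for every instance, which settles the question in [1] for P-LMC. Since Theorem 2 treats each direction separately, the corollary also holds if mixing is defined by $\mathsf E_\gamma(\mu_k\|\pi^\eta)$ alone, as in [1]. Taking the supremum over $d$ gives the optimal dimension-free mixing time $\log_2\log\log(1/\varepsilon)+O(1)$.

## III. From $\mathsf E_\gamma$-Divergence to Rényi and $f$-Divergences

The bounds above control the tails of the likelihood ratio, so they transfer to other divergences. In high dimension, the worst-case Rényi divergence grows like $\alpha,\alpha^{1/3},\alpha^{1/7},\dots$ after $1,2,3,\dots$ iterations.

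**Theorem 3.** *Let $d\ge2$ and $\alpha\in(1,\infty]$.*

*(i) For $k\ge1$, let $\Delta:=\min\{\alpha^{1/(2^k-1)},(\bar d/r^2)^{1/2^k}\}$. If $r\ge1$ and $\Delta\ge2^{41}$, then*
$$2^{-41}r^2\Delta\le\sup D_\alpha(\mu_k\|\pi^\eta)\le19\,r^2\Delta,$$
*where the supremum is over all $\mu_0$ and all instances with parameters $(d,G)$.*

*(ii) For $\varepsilon>0$,*
$$T^*_{mix,D_\alpha}(\varepsilon)=\log_2\log\big(e+\min\{\alpha,\bar d\}\big)+O(1),$$
*where the $O(1)$ term is bounded in terms of $\varepsilon$ and $r$ alone.*

Convergence in $D_f$ is proved in [1] under polynomial growth conditions on $f''$. In [3] it is proved when $D_f$ is finite between two suitably shifted Gaussians, which allows growth up to $\exp(a\log^2t)$ for some $a>0$. The next theorem gives the exact condition.

**Theorem 4.** *Let $\Phi_k$ be the supremum of $D_f(\mu_k\|\pi^\eta)$ over all $d$, $G$, instances and $\mu_0$.*

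*(i) Suppose that, for some $C_0$ and some $p\ge1$,*
$$f(t)\le C_0\exp(|\log t|^p)\quad\text{for all }t>0.\tag{5}$$
*Then $\Phi_k\le C\,\theta_1(r)^{k/2}$ whenever $2^k>p$, where $C$ depends only on $f$, $p$ and $r$.*

*(ii) If (5) fails for all $C_0$ and $p$, then $\Phi_k=\infty$ for every $k\ge1$, even when the supremum is restricted to the zero potential.*

*(iii) For every $f$ and every single instance, there is a constant $C$ such that $D_f(\mu_k\|\pi^\eta)\le C\,\theta_1(r)^k$ for all $k\ge1$.*

*Proof sketch:* After $k$ iterations, the log-likelihood ratio exceeds $s$ in absolute value with probability at most $\exp(-\Omega(s^{2^k}))$. Theorem 2 shows that this tail is attained on both sides. Hence a bound uniform in $d$ holds at some finite time exactly when $f(e^{\pm s})$ grows at most like the exponential of a polynomial in $s$. ∎

## IV. Mixing Time for Convex Potentials and Small Step Sizes

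We now make the $O(1)$ terms explicit, since they matter when $\eta$ is small. Let $\tau:=T_{mix,\mathsf{TV}}(1/4)$ and $\log_2^+:=\max\{\log_2,0\}$.

**Theorem 5.** *(i) Let $s>0$, $0\le\varepsilon<1$ and $\alpha\in(1,\infty]$, and put*
$$J:=4+\frac{8D^2}\eta+\tau\Big(6\Lambda+3+\log_2^+\frac1s\Big).$$
*Every instance satisfies*
$$T_{mix,\mathsf E_{e^s}}(\varepsilon)\le\ell(\bar d_\varepsilon)+J,\qquad T_{mix,D_\alpha}(s)\le\ell\big(\min\{\bar d,\alpha^2r^2\}\big)+J .$$

*(ii) In the convex setting, if $d\ge2$, $0\le\varepsilon\le1/4$ and $1\le\log\gamma\le D^2/(2\eta)$, then*
$$\max\Big\{\ell(\bar d_\varepsilon)-5,\ \frac{D^2}{48\eta\log\gamma}\Big\}\le T^*_{mix,\mathsf E_\gamma}(\varepsilon)\le\ell(\bar d_\varepsilon)+4+\frac{8D^2}{\eta\log\gamma}.$$

*Proof sketch:* Single iterations reduce $\omega$ to $4r^2$. We then apply Proposition 2 to blocks of $2,4,8,\dots$ iterations. Once $\omega\le4\Lambda+1$, TV contraction finishes the argument. ∎

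The two sides of (ii) agree up to a universal factor. In the convex setting, $\Lambda=0$ and $\tau=O(1+D^2/\eta)$ by [4]. For $D^2\ge\eta$ and $s\le1/2$, part (i) therefore gives
$$T_{mix,D_\alpha}(s)\le O\Big(\frac{D^2}\eta\log\frac1s\Big)+\log_2\log(e+\alpha^2),$$
compared with $O\big(\frac{D^2}\eta(\alpha+\log\frac1s)\big)$ in [4].

In the smooth setting, with $c>1$ fixed and $\Lambda\ge2$, [3] proves $\tau=O(\tau_0)$ for $\tau_0=\sqrt\Lambda\,e^{\Lambda/8}\log\Lambda$. It also proves the Rényi bound $O(\tau_0(\alpha^2\Lambda+\log\frac1s))$. Part (i) improves the latter to $O(\tau_0(\Lambda+\log\frac1s))+\log_2\log(e+\alpha^2)$.

## V. Discussion

For P-LMC, requiring a multiplicative guarantee on all events introduces an additive $\log_2\log d$ into the worst-case mixing time. This term reflects the irreversibility of the chain. If $\mathsf P$ were reversible, the bound $D_2(\mathsf P(x)\|\pi^\eta)\le r^2$ and the Cauchy–Schwarz inequality would give $D_\infty(\mu_2\|\pi^\eta)\le r^2$. By Theorem 3, this quantity can instead have order $d^{1/4}$.

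Our results concern $\pi^\eta$ and do not address its distance from the target $\pi$. We have not optimized the numerical constants. It remains open whether the worst-case value of $d^{-1/2^k}D_\infty(\mu_k\|\pi^\eta)$ converges as $d\to\infty$, and to what limit.

## Appendix A: Proof of Theorem 1

In all appendices we divide positions by $\sqrt{2\eta}$, which changes no divergence. The noise is then standard Gaussian, $\mathsf{dia}(\mathcal K)\le\rho\le r$, and each $\psi_B$ is still $c$-Lipschitz. Each $\psi_{\{i\}}$ moves some point $x_i\in\mathcal K$ by at most $g:=G\sqrt{\eta/2}$.

For $\alpha\in(1,\infty]$, let $q:=\alpha/(\alpha-1)$, with $q=1$ when $\alpha=\infty$. Hölder's inequality and its converse give
$$D_\alpha(\mu\|\nu)\le s\iff(\mu h)^q\le e^s\,\nu(h^q)\ \text{ for all bounded measurable }h\ge0.\tag{6}$$

*Proof of Proposition 2:* We may assume $\sup h=1$ and $\omega:=\omega(h)>0$. Fix $x,x'$, and let $a:=-\log\mathsf Rh(x)$ and $a':=-\log\mathsf Rh(x')$. Both lie in $[0,\omega]$. Since $h^q\le h$, (6) gives $-qa\le\alpha v/2-a'$. Rearranging,
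$$a'-a\le\frac{a'}\alpha+\frac{(\alpha-1)v}2\le\frac\omega{\alpha-1}+\frac{(\alpha-1)v}2 .$$
The choice $\alpha-1=\sqrt{2\omega/v}$ gives $a'-a\le\sqrt{2v\omega}$. ∎

*Proof of Proposition 3:* Write $\Pi=\Pi_{\mathcal K}$, fix a Borel set $A\subset\mathcal K$, and let $E:=\Pi^{-1}(A)$. If $E$ is Lebesgue-null, both laws give $A$ probability zero. Otherwise $p(w):=\int_E\phi(z-w)\,\mathrm dz$ is smooth and positive, and
$$\|\nabla\log p(w)\|=\big\|\mathbb E[Z\mid w+Z\in E]\big\|\le b:=\mathbb E\big[\|Z\|\ \big|\ w+Z\in E\big].$$

For $s\ge1$, define $\Theta_s(z):=z+(s-1)(z-\Pi z)$. Each fiber $\Pi^{-1}(y)$ is a cone with apex $y$, and $\Theta_s$ dilates it about $y$ by the factor $s$. Thus $\Theta_s$ maps $E$ bijectively onto $E$. Since $\mathrm{id}-\Pi$ is $1$-Lipschitz, $\Theta_s$ is $s$-Lipschitz, and its Jacobian is at most $s^d$. The area formula gives
$$p(w)\le s^d\int_E\phi(\Theta_s(z)-w)\,\mathrm dz,$$
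with equality at $s=1$.

The right derivative at $s=1$ is therefore nonnegative. Since $\Pi$ is bounded, dominated convergence allows differentiation under the integral, and we get
$$d\cdot p(w)\ge\int_E\langle z-w,z-\Pi z\rangle\,\phi(z-w)\,\mathrm dz\ge\int_E\big(\|z-w\|^2-R\|z-w\|\big)\phi(z-w)\,\mathrm dz .$$
Jensen's inequality yields $b^2-Rb\le d$, so $b\le\sqrt d+R$. Every point of the segment $[w,w']$ satisfies the same hypothesis as $w$. Integrating $\nabla\log p$ along this segment proves the first claim.

For P-LMC and $x,y\in\mathcal K$, the triangle inequality through $\psi_{\{i\}}(x_i)$ and $x_i$ gives $\|\psi_{\{i\}}(x)-y\|\le r+g+\rho$. The same bound holds for the average $\psi_B$. Also $\|\psi_B(x)-\psi_B(x')\|\le r$. For each batch, the divergence is therefore at most
$$r(\sqrt d+g+2r)\le2r\sqrt{\bar d}+2r^2.$$
Averaging over batches preserves this bound. ∎

Define $\Gamma_j(t):=\sup\{\omega(\mathsf P^jh):\omega(h)\le t\}$. This function is nondecreasing in $t$ and satisfies $\Gamma_j(t)\le t$ and $\Gamma_{i+j}(t)\le\Gamma_j(\Gamma_i(t))$. Proposition 2 with $v=r^2$ gives
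$$\Gamma_j(t)\le2r^2\big(t/(2r^2)\big)^{2^{-j}}.\tag{7}$$

**Lemma 1.** *Let $s,t>0$ satisfy $\Gamma_j(t)\le s$. Let $\mu$ and $\nu$ be the laws after $j+1$ iterations from arbitrary initial laws $\mu_0$ and $\nu_0$.*

*(a) We have $\mathsf E_{e^s}(\mu\|\nu)\le\frac{e^s-1}{e^t-1}\,\delta(t)$, where $\delta(t):=\sup_{x,x'}\mathsf E_{e^t}(\mathsf P(x)\|\mathsf P(x'))$.*

*(b) If $\alpha\in(1,\infty]$ and $\sup_{x,x'}D_\alpha(\mathsf P(x)\|\mathsf P(x'))\le t$, then $D_\alpha(\mu\|\nu)\le s$.*

*Proof:* (a) Fix an event $A$ and a number $b>\delta(t)/(e^t-1)$. Put $h:=\mathsf P1_A+b$. For all $x,x'$,
$$h(x)\le e^t\,\mathsf P1_A(x')+\delta(t)+b\le e^th(x').$$
Hence $\omega(h)\le t$ and $\omega(\mathsf P^jh)\le s$. It follows that $\mu(A)+b\le e^s(\nu(A)+b)$. Now let $b$ decrease to $\delta(t)/(e^t-1)$.

(b) Let $h\ge0$ be bounded, and put $b:=\sup(\mathsf Ph)^q$. We verify the right side of (6), which is trivial if $b=0$. Otherwise let $\tilde h:=\max\{(\mathsf Ph)^q,e^{-t}b\}$, so that $\omega(\tilde h)\le t$. Jensen's inequality gives $(\mathsf Ph)^q\le\mathsf P(h^q)$, and (6) gives $e^{-t}b\le\mathsf P(h^q)$. Thus $\tilde h\le\mathsf P(h^q)$, and
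$$(\mu h)^q\le\mu_0\mathsf P^j\tilde h\le e^s\,\nu_0\mathsf P^j\tilde h\le e^s\,\nu(h^q).\qquad∎$$

Since $\theta_{e^t}(r)\le Q(t/r-r/2)$, Propositions 1 and 3 imply, for $z>0$ and $t\ge2r^2+2r\sqrt z$, that
$$\delta(t)\le Q(2\sqrt z)\le e^{-z},\qquad\text{and}\qquad\delta(t)=0\ \text{ if }z\ge\bar d.\tag{8}$$

We now prove the theorem. By (7), $\Gamma_{k-1}(\log\gamma_k)\le\log\gamma$. Lemma 1(a), with one initial law equal to $\pi^\eta$, and Proposition 1 give (3). If $y:=\log\gamma/(4r^2)\ge1$, then $\gamma_k\ge\gamma$ and
$$\log\gamma_k=2r^2(2y)^{2^{k-1}}\ge2r^2\big(1+y^{2^{k-1}}\big)=2r^2+2r\sqrt N .$$
The remaining claims follow from Lemma 1(a) and (8). ∎

## Appendix B: Proof of Theorem 2

*Step 1: Parameters.* Let $\lambda:=\log\gamma$ and $m:=k+1$. Define
$$a_i:=\frac\rho2(1-2^{-i})\quad(0\le i\le m),\qquad t_i:=2^{-i-8}\,r\Big(\frac{2^{10}\sqrt\lambda}r\Big)^{2^{i-1}}\quad(1\le i\le m).$$
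Direct substitution gives
$$t_1=2\sqrt\lambda\ge2\max\{1,r\},\qquad c\,(a_i-a_{i-1})\,t_{i+1}=64\,t_i^2,\qquad t_m=2^{-k-9}\sqrt N.\tag{9}$$
In particular, the $t_i$ are increasing.

Since $N\le d+\eta G^2$, at least one of the following cases holds.

- Case I: $d\ge N/2$. Put $\kappa:=\frac12\sqrt{d-1}$.
- Case II: $\eta G^2\ge N/2$. Put $\kappa:=g/2$.

In both cases, $\kappa\ge\sqrt N/4\ge256\,t_m$.

*Step 2: The instance.* Let $F:[0,a_m]\to[0,\infty)$ be continuous and piecewise linear, with $F(a_m)=0$ and slope $-2t_i/\kappa$ on $(a_{i-1},a_i)$. It is concave and decreasing, and $F(0)\le\rho/256\le\kappa/4$. We use a single potential, with
$$\begin{aligned}\text{Case I:}\quad&\mathcal K=\{(y,w)\in[0,a_m]\times\mathbb R^{d-1}:\|w\|\le F(y)\},&&\psi(x)=cx,\\ \text{Case II:}\quad&\mathcal K=\{(y,w,0,\dots,0):0\le y\le a_m,\ 0\le w\le F(y)\},&&\psi(x)=cx+ge_2 .\end{aligned}$$
Both sets are compact and convex, contain $0$, and have diameter at most $\rho$. In the original units, the potentials are $-\frac{c-1}{2\eta}\|x\|^2$ and $-\frac{c-1}{2\eta}\|x\|^2-G\langle e_2,x\rangle$. These are instances with parameters $(d,G)$ in the setting under consideration. Let $A$ consist of the single point $a_me_1$.

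*Step 3: A monotone chain in two variables.* Describe a state by $(y,v)$, where $v=\|w\|$. Let $Z^{(1)},Z^{(2)}$ be the first two coordinates of the noise, and let $Z'$ be its last $d-1$ coordinates. Before projection, the first coordinate is $U=cy+Z^{(1)}$. Put $S:=\|cw+Z'\|$ in Case I and $S:=cv+2\kappa+Z^{(2)}$ in Case II.

The variable $S$ is independent of $U$. Its law depends only on $v$ and is stochastically nondecreasing in $v$. In Case I this is the usual monotonicity of the noncentral chi distribution.

The next state is $(Y,V)$, where
$$Y=\operatorname*{arg\,min}_{0\le a\le a_m}\big\{(a-U)^2+(S-F(a))_+^2\big\},\qquad V=\min\{S_+,F(Y)\}.$$
The objective is strictly convex. Taking its left derivative at $a\in(a_{i-1},a_i]$ shows that
$$Y\ge a\iff U\ge a+\frac{2t_i}\kappa\,(S-F(a))_+ .\tag{10}$$
Thus $Y$ is nondecreasing in $U$ and nonincreasing in $S$, and the reverse holds for $V$.

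This transition rule makes sense on the whole rectangle $[0,a_m]\times[0,F(0)]$. On the rectangle, define
$$h_0(y,v):=1\{y=a_m\},\qquad h_{j+1}(y,v):=\mathbb E\,h_j(Y,V),\qquad H_j(y):=h_j(y,F(y)).$$
On $\mathcal K$ we have $h_j=\mathsf P^j(\cdot,A)$. By induction, $h_j$ is nondecreasing in $y$ and nonincreasing in $v$. Hence $H_j$ is nondecreasing and $\max h_j=H_j(a_m)$.

*Step 4: One-step estimates.* Put $p_i:=e^{-34t_i^2}$ and $\mathcal E:=\{\kappa\le S\le3\kappa\}$. In Case I, we have $|S-\|Z'\||\le r$ and $|\mathbb E\|Z'\|-2\kappa|\le1$. In Case II, we have $|S-2\kappa-Z^{(2)}|\le r$. Since $r+1\le\kappa/2$, Gaussian concentration gives, from every state,
$$\mathbb P(\mathcal E^c)\le\beta:=2e^{-\kappa^2/8}\le p_m/4 .$$

On $\mathcal E$ we have $V=F(Y)$ and $\frac34\kappa\le S-F(a)\le3\kappa$ for all $a$. By (10), on this event,
$$Y>a_{i-1}\ \Rightarrow\ U\ge\tfrac32t_i,\qquad\qquad U\ge7t_i\ \Rightarrow\ Y\ge a_i.\tag{11}$$
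We also have $0\le cy\le r/2\le t_i/2$ and $Q(7t_i)\ge\phi(7t_i+1)\ge\phi(8t_i)$. Therefore
$$\mathbb P(\mathcal E,\ Y>a_{i-1})\le\tfrac12e^{-t_i^2/2},\qquad\mathbb P(\mathcal E,\ Y\ge a_i)\ge\tfrac12Q(7t_i)\ge p_i.\tag{12}$$
The second estimate gives, everywhere on the rectangle,
$$h_{j+1}\ge p_iH_j(a_i)\qquad(j\ge0,\ 1\le i\le m).\tag{13}$$
In particular $h_1\ge p_m$. Averaging preserves this bound, so $h_j\ge p_m\ge4\beta$ for all $j\ge1$.

*Step 5: The induction.* We claim that, for $0\le j\le k$ and $i=m-j$,
$$H_j(a_{i-1})\le2e^{-64t_i^2}H_j(a_i).\tag{14}$$
For $j=0$, the left side is zero. Assume (14) for some $j<k$, so that $i\ge2$. Define
$$W(y,v):=\mathbb E\big[(H_j(Y)-H_j(a_{i-1}))_+\,1_{\mathcal E}\big].$$
Then
$$W\le h_{j+1}\le W+H_j(a_{i-1})+\beta.$$
Since $2e^{-64t_i^2}\le p_i/4$, (13) and (14) give $H_j(a_{i-1})\le h_{j+1}/4$. We also have $\beta\le h_{j+1}/4$. Hence $W\le h_{j+1}\le2W$.

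Fix $v$ and $y\le y'$, and condition on $S$. By (11), the integrand of $W$ vanishes unless $U\ge\frac32t_i$. For $z\ge\frac32t_i$, the two densities of $U$ satisfy
$$\frac{\phi(z-cy)}{\phi(z-cy')}=\exp\Big(-c(y'-y)\Big(z-\frac{c(y+y')}2\Big)\Big)\le e^{-c(y'-y)t_i}.$$
Thus $W(y,v)\le e^{-c(y'-y)t_i}W(y',v)$. Take $v=F(y)$, which is at least $F(y')$, and use monotonicity in $v$:
$$H_{j+1}(y)\le2e^{-c(y'-y)t_i}\,h_{j+1}(y',F(y))\le2e^{-c(y'-y)t_i}\,H_{j+1}(y').$$
For $y=a_{i-2}$ and $y'=a_{i-1}$, (9) turns this into (14) for $j+1$.

*Step 6: Comparison with the stationary law.* Let $x^+:=a_me_1$, and let $x^-$ be a point of $\mathcal K$ with $(y,v)=(0,F(0))$. Then
$$\mathsf P^k(x^+,A)=H_k(a_m),\qquad\mathsf P^k(x^-,A)=H_k(0)\ge p_m\ge e^{-N}.$$
Since $t_1^2=4\lambda$, the case $j=k$ of (14) reads $H_k(0)\le2e^{-256\lambda}H_k(a_1)$. By (13),
$$h_{k+1}\ge e^{-136\lambda}H_k(a_1)\ge\tfrac12e^{120\lambda}H_k(0)\ge e^{2\lambda}H_k(0).$$
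For the other direction, split the expectation over $\mathcal E\cap\{Y=0\}$, $\mathcal E\cap\{Y>0\}$ and $\mathcal E^c$. By (12) and $\beta\le e^{-136\lambda}$,
$$h_{k+1}\le\big(2e^{-256\lambda}+\tfrac12e^{-2\lambda}+\beta\big)H_k(a_m)\le e^{-2\lambda}H_k(a_m).$$
Stationarity gives $\pi^\eta(A)=\int h_{k+1}\,\mathrm d\pi^\eta$, so (4) follows. Each of the two $\mathsf E_\gamma$-divergences is at least $(\gamma^2-\gamma)e^{-N}>e^{-N}$. ∎

## Appendix C: Proof of Corollary 1

**Lemma 2.** *If $s>0$ and $\Gamma_j(4r^2)\le s$, then for $0\le\varepsilon<1$ and $\alpha\in(1,\infty]$,*
$$T_{mix,\mathsf E_{e^s}}(\varepsilon)\le\ell(\bar d_\varepsilon)+3+j,\qquad T_{mix,D_\alpha}(s)\le\ell\big(\min\{\bar d,\alpha^2r^2\}\big)+3+j.$$

*Proof:* For $z>0$, put $t:=2r^2+2r\sqrt z$ and $i:=\lceil\ell(z)\rceil+1$. Then
$$2^i\ge2\log(e+z/r^2)\ge\log_2(1+\sqrt z/r).$$
By (7), $\Gamma_i(t)\le4r^2$, and hence $\Gamma_{i+j}(t)\le\min\{s,t\}$.

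For $z=\bar d_\varepsilon$, (8) gives $\delta(t)\le\varepsilon$. Apply Lemma 1(a) with $\min\{s,t\}$ in place of $s$, and recall that $\mathsf E_\gamma$ is nonincreasing in $\gamma$.

For $z=\min\{\bar d,\alpha^2r^2\}$, Propositions 1 and 3 give $D_\alpha(\mathsf P(x)\|\mathsf P(x'))\le t$. Apply Lemma 1(b). In both cases the number of iterations is $i+j+1\le\ell(z)+3+j$. ∎

*Upper bound.* Suppose that any two rows of $\mathsf P^j$ are within TV distance $\vartheta$. If $1\le h\le e^t$, then $\inf\mathsf P^jh\ge1$ and $\sup\mathsf P^jh-\inf\mathsf P^jh\le\vartheta e^t$. Thus
$$\Gamma_j(t)\le\vartheta e^t.\tag{15}$$
By Proposition 1 and submultiplicativity of the TV contraction coefficient, we may take $\vartheta=\theta_1(r)^j$. So Lemma 2 applies with $s=\log\gamma$ and a $j$ that depends only on $\gamma$ and $r$.

*Lower bound.* Let $\lambda:=\max\{1,r^2,\log\gamma\}$ and $T:=T^*_{mix,\mathsf E_\gamma}(\varepsilon)$. Starting from a point that is not an atom of $\pi^\eta$ shows that $T\ge1$.

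Suppose that $N_T(2^{20}\lambda)\le\bar d_\varepsilon$. Then Theorem 2 gives an instance with $\mathsf E_\gamma\ge\mathsf E_{e^\lambda}>\varepsilon$ at time $T$. This is impossible, because the divergences are nonincreasing in time by the DPI. Therefore
$$2^T\log(2^{20}\lambda/r^2)>\log(\bar d_\varepsilon/r^2).$$
The left side is at least $27$, so twice the left side exceeds $\log(e+\bar d_\varepsilon/r^2)$. This gives
$$T\ge\ell(\bar d_\varepsilon)-1-\log_2\log(2^{20}\lambda/r^2).\tag{16}$$
Finally, $|\ell(z)-\log_2\log(e+z)|$ is bounded in terms of $r$ alone. ∎

## Appendix D: Proofs of Theorems 3 and 4

For $k\ge1$, Proposition 3 and Lemma 1(b) show that $\xi:=\log(\mathrm d\mu_k/\mathrm d\pi^\eta)$ exists and satisfies $|\xi|\le2r^2+2r\sqrt{\bar d}$.

Testing on the event $\{\xi>s+1\}$ gives $\mathsf E_{e^s}(\mu_k\|\pi^\eta)\ge(1-e^{-1})\mu_k(\xi>s+1)$. The same argument applies with the two laws exchanged. By Theorem 1, for $s\ge4r^2$,
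$$\pi^\eta(\xi>s+1)\le\mu_k(\xi>s+1)\le2e^{-N_k(s/4)},\qquad\pi^\eta(\xi<-s-1)\le2e^{-N_k(s/4)}.\tag{17}$$
For the instance of Theorem 2 with $\log\gamma=\lambda$, the DPI and (4) give
$$D_\alpha(\mathsf P^k(x^+)\|\pi^\eta)\ge\log\frac{\mathsf P^k(x^+,A)}{\pi^\eta(A)}+\frac{\log\mathsf P^k(x^+,A)}{\alpha-1}\ge2\lambda-\frac N{\alpha-1}.\tag{18}$$
The terms divided by $\alpha-1$ are zero when $\alpha=\infty$.

*Proof of Theorem 3:* (i) Theorem 1 gives $D_\alpha\le D_\infty\le4r^2(\bar d/r^2)^{1/2^k}$. For finite $\alpha$, put $s_0:=4r^2(4\alpha)^{1/(2^k-1)}$. Then $N_k(s/4)\ge\alpha s$ for $s\ge s_0$, and (17) yields
$$\int e^{(\alpha-1)(\xi-1)}\mathrm d\mu_k\le e^{(\alpha-1)s_0}+2(\alpha-1)\int_{s_0}^\infty e^{-s}\,\mathrm ds\le e^{(\alpha-1)(s_0+2)}.$$
Hence $D_\alpha\le s_0+3\le19r^2\alpha^{1/(2^k-1)}$. This proves the upper bound.

For the lower bound, take $\lambda:=2^{-41}r^2\Delta\ge r^2\ge1$. Then $N=r^2(2^{-21}\Delta)^{2^k}\le\bar d$, so Theorem 2 applies. Since $\alpha\ge\Delta\ge2$,
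$$N=2^{20}\lambda\,(2^{-21}\Delta)^{2^k-1}\le\alpha\lambda/2\le(\alpha-1)\lambda .$$
By (18), $D_\alpha\ge\lambda$.

(ii) The upper bound follows from Lemma 2 and (15). For the lower bound, take $\lambda:=\max\{r^2,1+\varepsilon\}$. Whenever $N_k(2^{20}\lambda)\le\min\{\alpha,\bar d\}$, (18) gives $D_\alpha\ge2\lambda-2>\varepsilon$ at time $k$. The argument for (16) now applies with $\min\{\alpha,\bar d\}$ in place of $\bar d_\varepsilon$. ∎

*Proof of Theorem 4:* Subtracting a supporting line at $1$ from $f$ changes neither $D_f$ nor the validity of (5), apart from the value of $C_0$. We may therefore assume that $f\ge0$. Then $f$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. By Proposition 1,
$$\int|e^\xi-1|\,\mathrm d\pi^\eta=2\,\mathsf{TV}(\mu_k,\pi^\eta)\le2\theta_1(r)^k.\tag{19}$$

(i) Let $k_0$ be the least integer with $2^{k_0}>p$. For $k\ge k_0$ and $s\ge4r^2$, we have $N_k(s/4)\ge N_{k_0}(s/4)$, and the latter is a monomial in $s$ of degree $2^{k_0}>p$. By (5) and (17), $\int f(e^\xi)^2\,\mathrm d\pi^\eta\le C_1$, where $C_1$ depends only on $f$, $p$ and $r$.

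On $[1/2,2]$ we have $f(t)\le C_2|t-1|$. By (19) and Markov's inequality, $\pi^\eta(e^\xi\notin[1/2,2])\le4\theta_1(r)^k$. The Cauchy–Schwarz inequality gives
$$D_f(\mu_k\|\pi^\eta)\le2C_2\,\theta_1(r)^k+2\sqrt{C_1}\,\theta_1(r)^{k/2}.$$

(ii) Suppose that the supremum over instances with zero potential has a finite value $\Phi$ for some $k\ge1$. For each $\lambda\ge\max\{1,\rho^2\}$, apply Theorem 2 with $c=1$, $G=0$ and $d$ large enough. The DPI, $f\ge0$ and (4) give
$$\Phi\ge\pi^\eta(A)\,f\Big(\frac{\mathsf P^k(x^\pm,A)}{\pi^\eta(A)}\Big)\ge e^{-N}f(e^{\pm2\lambda}).$$
Here $N$ is a monomial in $\lambda$ of degree $2^k$. Since $f$ is bounded on compact subsets of $(0,\infty)$, (5) holds with $p=2^k+1$.

(iii) In a single instance, $e^\xi$ takes values in a compact subinterval of $(0,\infty)$ that does not depend on $k\ge1$. The function $f$ is Lipschitz on this interval, so (19) gives the claim. ∎

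## Appendix E: Proof of Theorem 5

Let $v_i:=\Lambda+2^{-i}\rho^2$, so that $v_0=r^2$ and $v_{i-1}\le2v_i$. By Proposition 1, the kernel $\mathsf P^{2^i}$ satisfies Proposition 2 with $v=v_i$. Hence
$$\Gamma_{2^i}(4v_{i-1})\le\sqrt{2v_i\cdot8v_i}=4v_i .$$
Composing these bounds gives $\Gamma_{2^{i+1}-2}(4r^2)\le4v_i$. For $j\ge1$, take the largest $i\ge0$ with $2^{i+1}-2\le j$. Then $2^{-i}<4/j$, so
$$\Gamma_j(4r^2)\le4\Lambda+\frac{16\rho^2}j.\tag{20}$$

(i) For $j_0:=\lceil16\rho^2\rceil$, the right side of (20) is at most $4\Lambda+1$. Any two rows of $\mathsf P^\tau$ are within TV distance $1/2$, so any two rows of $\mathsf P^{i\tau}$ are within $2^{-i}$. By (15),
$$\Gamma_{j_0+i\tau}(4r^2)\le2^{-i}e^{4\Lambda+1}.$$
This is at most $s$ for some integer $i\le6\Lambda+3+\log_2^+(1/s)$. Lemma 2 and $16\rho^2=8D^2/\eta$ give the claim.

(ii) Here $\Lambda=0$ and $r=\rho\ge1$. The upper bound follows from Lemma 2 and (20) with $j=\lceil16\rho^2/\log\gamma\rceil$. In (16) we have $\lambda=r^2$, which gives the lower bound $\ell(\bar d_\varepsilon)-5$.

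For the other lower bound we use the reachability example of [4]. Take the zero potential on the segment $[0,\rho]$ of the first coordinate axis, and start at $0$. By symmetry, $\pi^\eta([\rho/2,\rho])\ge1/2$.

The chain is dominated by the recursion $L_{k+1}=(L_k+Z_k^{(1)})_+$ with $L_0=0$. The variable $L_k$ has the law of the maximum of a $k$-step standard Gaussian random walk. Thus $\mu_k([\rho/2,\rho])\le e^{-\rho^2/(8k)}$ for $k\ge1$, and this probability is zero for $k=0$. For $k\le\rho^2/(24\log\gamma)$,
$$\mathsf E_\gamma(\pi^\eta\|\mu_k)\ge\tfrac12-\gamma^{-2}>\tfrac14\ge\varepsilon .$$
Hence $T^*_{mix,\mathsf E_\gamma}(\varepsilon)\ge\rho^2/(24\log\gamma)=D^2/(48\eta\log\gamma)$. ∎
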